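# The Cost of Alternations in Decision Lists of Balls in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the VC dimension of decision lists of Euclidean balls and holes in the plane. With at most $r$ features and at most $a<r$ alternations, it is $\Theta(r\log(a+2))$. As $a$ grows, it lies between $(\frac12-o(1))\,r\log_2a$ and $(1+o(1))\,r\log_2a$. The construction extends to balls whose centers and borders are training examples. For large $r$, $a\ge16$, and a sample size $m$ at least a constant times $ra\log r$, every learner is likely to have risk $\Omega((r\log a)/m)$ on some planar distribution, although a data-dependent list of this size fits the sample exactly. It follows that the risk bound of Marchand and Sokolova for constrained lists of balls with no training error has the optimal order in $r$ and $m$, already in the plane, when $r^{1+\eta}\le m\le r^K$ for fixed $\eta>0$ and $K$.

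**Keywords:** decision list machines, set covering machines, alternations, data-dependent features, VC dimension, sample compression, lower bounds

## 1. Introduction

The decision list machine (DLM) of Marchand and Sokolova (2005) extends the set covering machine (SCM) of Marchand and Shawe-Taylor (2002). Both can build a classifier from balls and their complements, each specified by two training examples. The SCM returns a conjunction or a disjunction, whereas the DLM returns a list whose outputs may alternate between the two classes. For $r$ features and no error on $m$ examples, sample compression bounds the risk of either machine by $O((r\log m)/m)$. These bounds do not tell us whether alternations have a statistical cost, or whether the logarithm can be removed.

The general theory does not settle these questions. In every fixed dimension, the counting argument of Blumer et al. (1989) bounds the VC dimension of lists of $r$ balls by $O(r\log r)$; Anthony (2004) treats lists of half-spaces in this way. In dimension four and above, disjunctions already attain this order (Csikós et al., 2019). In the plane, disjunctions of balls and holes have VC dimension $O(r)$, by a result of Dobkin and Gunopulos (1995). A larger lower bound in the plane must therefore come from the alternations themselves. To our knowledge, none was known.

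We show that $a$ alternations multiply the VC dimension in the plane by a factor of order $\log(a+2)$. The leading constants of our two bounds differ by a factor of two. The lower bound uses balls of increasing radius tangent to one line. A point inside one such ball tends to remain inside later ones, which limits what a disjunction can do. A list can use a single negative ball to settle a whole batch of points before the later balls reach them.

A VC lower bound for unrestricted balls need not apply to the DLM, whose features must come from the sample. Marchand and Sokolova (2005, Section 5.1) make this distinction when they explain their preference for compression bounds. We therefore add all the required centers and borders to the distribution, in such a way that their labels reveal nothing about the target. This gives a lower bound for every learning algorithm, and hence a limit on how far their risk bound can be improved.

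## 2. Decision Lists of Balls and Holes

Unless stated otherwise, the input space is $\mathbb R^2$ with the Euclidean metric $d$, and $\log$ denotes the logarithm to base 2. A *feature* is a ball, open or closed, or the complement of one, called a *hole*. It *covers* the points it contains.

A decision list consists of features $h_1,\dots,h_k$ and outputs $b_1,\dots,b_{k+1}\in\{0,1\}$. It gives a point the output of the first feature covering it, or the default $b_{k+1}$ if there is none. An *alternation* is an index $i<k$ with $b_i\ne b_{i+1}$. Conjunctions and disjunctions are lists without alternations.

For $0\le a<r$, let $V(r,a)$ be the VC dimension of lists with at most $r$ features and at most $a$ alternations. Small balls around individual points show that $V(r,a)\ge r$.

Given a training set $S$, we call a list a *consistent constrained DLM* if the following conditions hold.

1. Each feature is a closed ball with center $\mathbf c$ and radius $d(\mathbf c,\mathbf b)-\epsilon$. Here $\mathbf c$ and the *border* $\mathbf b$ are examples in $S$ of opposite labels, and $\epsilon>0$ is a fixed small number. The output of the ball is the label of $\mathbf c$.
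2. Neither the center nor the border of a ball is covered by an earlier ball.
3. The default is the negation of the last output.
4. The list makes no error on $S$.

Such lists meet the requirements of Sections 3.1 and 6.3 of Marchand and Sokolova (2005). Their centers and borders form the *compression set*.

The *risk* of a classifier is its probability of error on a fresh example. Suppose that $S$ consists of $m$ independent examples. By Theorem 1 and Equation 20 of that paper, with probability at least $1-\delta$, every such list with $k$ balls and a compression set of size $g\le2k$ has risk at most

$$
1-\exp\left(-\frac{1}{m-g}\left[\ln\binom mg+g\ln2+\ln k!+\ln\frac1{\zeta(g)\zeta(0)\delta}\right]\right),\tag{1}
$$

where $\zeta(j)=6/(\pi^2(j+1)^2)$. For fixed $\delta$, $k\le r$ and $m\ge4r$, this is $O((r\log m)/m)$.

## 3. A Lower Bound on the VC Dimension

Fix integers $L,Q\ge1$ and put $T=2^L$. Our lists are divided into $T$ *rounds*. Each round contains $Q$ positive balls, and each round except the last ends with one negative ball. The position of a positive ball is selected by an $L$-bit *address*. We first show how to store a labeling in the addresses and then place the points that read it.

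### 3.1 Tests and Addresses

For $t\in\{1,\dots,T-1\}$, define the *level* $s(t)\in\{1,\dots,L\}$ so that $2^{s(t)-1}$ is the largest power of two dividing $t$. Put

$$
t^-=t-2^{s(t)-1},\qquad J_t=\{t^-+1,\dots,t\}.
$$

Either $t^-=0$ or $s(t^-)\ge s(t)+1$.

A *test* is a triple $(q,t,\alpha)$ with $1\le q\le Q$ and $1\le t<T$, where $\alpha$ is a binary string of length $s(t)$ ending in 1. Level $s$ has $2^{L-s}$ values of $t$ and $2^{s-1}$ strings $\alpha$. The number of tests is therefore

$$
N=\tfrac12\,QTL.\tag{2}
$$

Let $\lambda$ be any binary labeling of the tests. We construct addresses $\xi(q,i)\in\{0,1\}^L$, for $1\le q\le Q$ and $1\le i\le T$, such that

$$
\lambda(q,t,\alpha)=1\iff\alpha\text{ is a prefix of }\xi(q,i)\text{ for some }i\in J_t.\tag{3}
$$

This is a version of a lemma of Kupavskii et al. (2016) on dyadic rectangles, which builds on Pach and Tardos (2013). We include a proof.

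Fix $q$. Call $\{2^sj+1,\dots,2^s(j+1)\}$ a *block of level $s$*. We choose the address bits one position at a time and maintain the following property: after $s$ positions, each string of length $s$ occurs exactly once as a prefix in each block of level $s$. This holds for $s=0$.

Suppose it holds for $s-1$. The first halves of the blocks of level $s$ are exactly the sets $J_t$ with $s(t)=s$. Take one such block and a string $\beta$ of length $s-1$. Exactly one round $i$ in its first half $J_t$, and one round $i'$ in its second half, have prefix $\beta$. Give $i$ the next bit $\lambda(q,t,\beta1)$, and give $i'$ the opposite bit. This preserves the property and establishes (3) for the test $(q,t,\beta1)$. Later bits do not affect that test, so (3) holds for all tests after $L$ steps.

### 3.2 Balls Tangent to a Line

Let $D(u,R)$ be the open ball with center $(u,R)$ and radius $R$. It touches the horizontal axis at its *base* $u$ and lies in the strip $0<y<2R$. For a point $p=(x,y)$ with $y>0$,

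$$
p\in D(u,R)\iff R>\tau,\qquad\text{where }\ \tau=\frac{(x-u)^2}{2y}+\frac y2.\tag{4}
$$

Put $M=10\cdot3^Q$ and $w_j=M^{-4^j}$ for $j\ge1$. Note that $\sum_{j'>j}w_{j'}\le2w_{j+1}$ and $w_{j+1}\le w_j/6$. Define integers $\rho_1<\dots<\rho_T$ by

$$
\rho_1=0,\qquad\rho_{t+1}=\rho_t+3\cdot4^{s(t)}.
$$

For a binary string $\alpha$, let $u(q,\alpha)=q+\sum_j\alpha_jw_j$. The available positive balls and the negative balls of round $i$ are

$$
\begin{aligned}
P(q,i,\xi)&=D\big(u(q,\xi),R_{q,i}\big), & R_{q,i}&=3^qM^{\rho_i} &&(i\le T),\\
E_i&=D(0,R'_i), & R'_i&=M^{\rho_{i+1}-1} &&(i<T).
\end{aligned}
$$

We represent the test $(q,t,\alpha)$, of level $s=s(t)$, by the point

$$
p=(x,y)=\big(u(q,\alpha)-w_{s+1},\ M^{2-\rho_{t+1}}\big).
$$

Since $y<1$, the second term of $\tau$ in (4) is less than 1. To find which balls of the rounds $i\le t$ contain $p$, we distinguish three kinds of base.

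**A matching base.** Suppose that $u=u(q,\xi)$ and $\alpha$ is a prefix of $\xi$. Then $w_{s+1}\le|x-u|\le3w_{s+1}$, so

$$
\tfrac12M^\kappa\le\tau\le5M^\kappa+1,\qquad\text{where }\ \kappa=\rho_{t+1}-2-8\cdot4^s.
$$

The set $J_t$ has one element of level $s$ and $2^{s-1-j}$ elements of each level $j<s$. Hence, for $i\in J_t$,

$$
\rho_{t+1}-\rho_i\le3\Big(4^s+\sum_{j=1}^{s-1}2^{s-1-j}4^j\Big)<\tfrac92\cdot4^s.
$$

This gives $\kappa\le\rho_i-1$, and so $\tau<3M^{\rho_i}\le R_{q,i}$. The ball contains $p$.

If instead $1\le i\le t^-$, then

$$
\rho_{t+1}-\rho_i\ge3\cdot4^{s(t^-)}\ge12\cdot4^s.
$$

This gives $\kappa\ge\rho_i+1$, and so $\tau>3^QM^{\rho_i}\ge R_{q,i}$. The ball misses $p$.

**Any other positive base.** Suppose that $u=u(q',\xi)$, where $q'\ne q$ or $\alpha$ is not a prefix of $\xi$. If $q'\ne q$, then $|x-u|\ge1-3w_1$. Otherwise, let $j\le s$ be the first position at which $\xi$ and $\alpha$ differ; then $|x-u|\ge w_j-3w_{j+1}$. In both cases $|x-u|\ge w_s/2$, and therefore

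$$
\tau\ge\tfrac18M^{\rho_{t+1}-2-2\cdot4^s}=\tfrac18M^{\rho_t+4^s-2}>3^QM^{\rho_t}.
$$

No positive ball with this base in a round $i\le t$ contains $p$.

**The base $u=0$.** We have $\frac12\le x\le Q+1$ and $\frac12(Q+1)^2+1\le3^Q$. Thus

$$
\tfrac18M^{\rho_{t+1}-2}\le\tau\le3^QM^{\rho_{t+1}-2}.
$$

The right side is less than $R'_t$. The left side is at least $\frac18M^{\rho_t+10}$, whereas $R'_i\le M^{\rho_t-1}$ for $i<t$.

Together, the three cases show that for every round $i\le t$,

$$
p\in P(q',i,\xi)\iff q'=q,\ \ i\in J_t,\ \text{ and }\alpha\text{ is a prefix of }\xi,\tag{5}
$$

$$
p\in E_i\iff i=t.\tag{6}
$$

We need no information about the rounds after $t$.

### 3.3 The Decision List

Given $\lambda$, choose addresses satisfying (3) and define a list $f_\lambda$ as follows. In round $i=1,\dots,T$, append the balls $P(q,i,\xi(q,i))$ for $q=1,\dots,Q$, each with output 1. Then, if $i<T$, append $E_i$ with output 0. The default is 0. This list has $QT+T-1$ balls and $2T-2$ alternations.

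By (6), the first negative ball containing the point of the test $(q,t,\alpha)$ is $E_t$. The point is thus labeled 1 exactly when a positive ball of some round $i\le t$ contains it. By (5) and (3), this happens exactly when $\lambda(q,t,\alpha)=1$. The $N$ test points are therefore distinct and shattered.

Now let $4\le a<r$, and choose

$$
T=\text{the largest power of two not exceeding }\frac a{\log a},\qquad Q=\Big\lfloor\frac{r+1}T\Big\rfloor-1.\tag{7}
$$

Then $2\le T\le a/2$ and $Q\ge1$, and $f_\lambda$ has at most $r$ balls and at most $a$ alternations. Moreover,

$$
QT\ge r-2T\ge r\Big(1-\frac2{\log a}\Big),\qquad L\ge\log a-\log\log a-1.
$$

Substitution in (2) completes the proof of our first result.

**Theorem 1** *For all integers $4\le a<r$,*

$$
V(r,a)\ge\frac r2\,(\log a-\log\log a-3).
$$

*The bound holds even for lists without holes whose balls are all tangent to one line.*

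## 4. An Upper Bound on the VC Dimension

We use the following theorem of Clarkson and Shor (1989). There is an absolute constant $c$ such that, for any $n$ points in $\mathbb R^3$ and any $\ell\ge1$, half-spaces cut off at most $cn\ell^2$ nonempty subsets of size at most $\ell$. General position is unnecessary, since a small perturbation preserves all these subsets. The map $(x,y)\mapsto(x,y,x^2+y^2)$ turns balls and holes into half-spaces, so the same bound holds for our features. We may assume that $c\ge4$.

Fix a set $X$ of $n\ge r$ points in the plane. For a list with $k$ features, let $S_i$ be the set of points of $X$ first covered by its $i$th feature. The sets $S_1,\dots,S_k$ and the $k+1$ outputs form the *record* of the list. The record determines the labeling of $X$.

We first count the records with $k\ge1$ in which every $S_i$ is nonempty. The sizes $\ell_i=|S_i|$ are positive and sum to at most $n$, so they can be chosen in $\binom nk$ ways. Given its predecessors, $S_i$ is cut from the remaining points by a feature and has at most $cn\ell_i^2$ possibilities. Since $\prod_i\ell_i\le(n/k)^k$, the number of these records is at most

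$$
2^{k+1}\binom nk(cn)^k(n/k)^{2k}.\tag{8}
$$

We next show that a labeling with few alternations has many records. Take a shortest list with at most $a$ alternations that produces a given labeling, and let $k$ be its length. Divide it into maximal runs of equal output. There are at most $a+1$ runs, of lengths $k_1,k_2,\dots$.

Each feature has a *private point* in $X$, which it covers but which no earlier run and no other feature of its own run covers. Otherwise we could delete the feature without changing the labeling or increasing the number of alternations.

Permuting features within runs preserves the labeling. After any such permutation, the private point of a feature belongs to $S_i$ exactly when that feature occupies position $i$. The resulting records are thus distinct, and all their sets are nonempty. By the multinomial theorem, their number is

$$
\prod_jk_j!\ \ge\ \frac{k!}{(a+1)^k}\ \ge\ \Big(\frac{k}{e(a+1)}\Big)^k.\tag{9}
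$$

Divide (8) by (9) and use $\binom nk\le(en/k)^k$. The number of labelings whose shortest list has length $k$ is then at most

$$
2\big(2ce^2(a+1)(n/k)^4\big)^k.
$$

This expression increases with $k$ for $k\le n$, because $2ce^2\ge e^4$. There are two labelings with $k=0$. Summing over $k\le r$ and using $2(r+1)\le4^r$, we obtain at most

$$
\big(8ce^2(a+1)(n/r)^4\big)^r
$$

labelings of $X$.

If $X$ is shattered, then $v=n/r$ satisfies $v\le\log(8ce^2(a+1))+4\log v$. Since $4\log v\le v/2+O(1)$, we get $v=O(\log(a+2))$. Substituting this into the term $4\log v$ gives the upper bound below. The matching order follows from Theorem 1 for large $a$, and from $V(r,a)\ge r$ for bounded $a$.

**Theorem 2** *There is an absolute constant $c'$ such that, for all integers $0\le a<r$,*

$$
V(r,a)\le r\big(\log(a+2)+4\log\log(a+2)+c'\big).
$$

*Consequently, $V(r,a)=\Theta(r\log(a+2))$, with absolute implied constants.*

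## 5. Comparison with Other VC Bounds

### 5.1 Comparison with Bounds for Half-Spaces

Dobkin and Gunopulos (1995) proved that unions of $r$ half-spaces in $\mathbb R^3$ have VC dimension $O(r)$. Up to the constant, this is the case $a=0$ of Theorem 2. Csikós et al. (2019) proved that in $\mathbb R^n$, for $n\ge4$, the order is $nr\log r$. Their proof uses the rectangle lemma of Section 3.1 and spends one coordinate on each of the four sides of a rectangle. We use the same lemma with only two coordinates. The geometry enforces three sides through (5), and the negative balls enforce the fourth through (6).

The lifting in Section 4 carries our example to $\mathbb R^3$, and the proof of Theorem 2 applies to arbitrary point sets there. Both theorems therefore also hold for decision lists of half-spaces in $\mathbb R^3$, the threshold decision lists of Anthony (2004) with three real inputs.

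### 5.2 Comparison with Bounds for Balls

Placing disks at separated scales so that they follow the paths of a tree is an idea from geometric hypergraph coloring (Pach et al., 2009; Damásdi and Pálvölgyi, 2020). Closer to our setting, a recent preprint (arXiv:2612.15139) uses balls tangent to a common line in $\mathbb R^3$ to prove that $\varepsilon$-nets for balls need a logarithmic factor in that dimension. This phenomenon does not occur for disks in the plane, which have $\varepsilon$-nets of size $O(1/\varepsilon)$.

In agreement with that result, a third coordinate can replace our negative balls. Give the test $(q,t,\alpha)$ the coordinate $z=\theta^{2t+1}$, and replace each positive ball $D(u,R)$ of round $i$ by the three-dimensional ball

$$
(x-u)^2+y^2+z^2+\theta^{-2i}z<2Ry.
$$

The added terms are positive. As $\theta$ decreases to zero, their sum tends to zero if $i\le t$ and to infinity if $i>t$. For small $\theta$, the union of these balls therefore realizes $\lambda$. Taking $a=r-1$ in (7), unions of $r$ balls have VC dimension $\Omega(r\log r)$ in dimension three and above.

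On the line, a list of $r$ features changes value at most $2r$ times, so its VC dimension is $\Theta(r)$ for every $a$. Among Euclidean spaces of fixed dimension, the plane is thus the only one in which the number of alternations affects the order of the VC dimension.

## 6. Risk Lower Bounds for Decision List Machines

To make $f_\lambda$ data-dependent, we must put its centers and borders in the sample. Including only the centers that it uses would disclose the addresses. We therefore include all possible centers and check that their labels do not depend on $\lambda$.

### 6.1 Centers and Borders

Along $f_\lambda$, each radius is at least three times the preceding one. All balls before a ball of radius $R$ consequently lie below height $2R/3$. Let $A$ consist of the following four kinds of points.

- **Positive centers** $(u(q,\xi),R_{q,i})$, for all $q,i,\xi$. Such a point lies above every ball preceding $P(q,i,\xi(q,i))$. It lies in that ball, since its distance from the center is less than 1. Its label is 1.
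- **Borders of positive balls** $(u(q,\xi),0)$, for all $q,\xi$. No ball contains these points, so their label is 0.
- **Negative centers** $(0,R'_i)$, for $i<T$. The first ball containing such a point is $E_i$, so its label is 0.
- **Borders of negative balls** $(0,2R'_i)$, for $i<T$. Such a point lies on the boundary of the open ball $E_i$ and above all earlier balls. The next ball has base less than 2 and radius $3MR'_i$, so it contains the point by (4). The label is 1.

All these labels are independent of $\lambda$. In particular, $A$ is disjoint from the test points. Its size is at most $QT^2+QT+2T\le3QT^2$.

Every ball of $f_\lambda$ has its center in $A$, labeled with the output of the ball. It also has a boundary point in $A$ with the opposite label. Neither point is covered by an earlier ball.

There are finitely many points and possible balls. Hence, for small enough $\epsilon$, replacing each open ball of radius $R$ by the closed ball of radius $R-\epsilon$ changes no incidence. If $\epsilon$ is prescribed, we first dilate the configuration. With this replacement, $f_\lambda$ is a consistent constrained DLM for any sample of these points that it labels and that contains its centers and borders.

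### 6.2 Arbitrary Learning Algorithms

We now use the method of Ehrenfeucht et al. (1989), in which the learner must guess the labels of rare points. Let $16\le a<r$, and choose $T$ and $Q$ by (7). Then $T\le a/4$ and $r/2\le QT\le r$. Also $L\ge\lfloor\frac12\log a\rfloor\ge\frac14\log a$, because $a/\log a\ge\sqrt a$. Hence

$$
N\ge\frac{r\log a}{16}\ge\frac r4,\qquad N\le ra,\qquad|A|\le ra.
$$

Fix $\delta\in(0,1)$ and $m\ge2ra\ln(2r/\delta)$. Give each test point probability $1/(4m)$. Spread the remaining probability, which exceeds $1/2$, uniformly over $A$. Draw $\lambda$ uniformly at random, and then draw $m$ independent examples labeled by $f_\lambda$. We exclude three events.

First, one of the at most $2r$ centers and borders of $f_\lambda$ may be absent from the sample. For each $\lambda$, this has probability at most $2r\,e^{-m/(2ra)}\le\delta$.

Second, more than $N/2$ examples may be test points. The expected number of such examples is $N/4$, so the Chernoff bound gives probability at most $e^{-N/12}$.

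Third, at least $N/2$ test points may be unseen while the learner errs on fewer than a quarter of them. The input distribution and the labels on $A$ do not depend on $\lambda$. Given the sample and the learner's internal randomness, the unseen labels are therefore independent fair bits. By Hoeffding's inequality, this event has probability at most $e^{-N/16}$.

Outside these events, $f_\lambda$ is a consistent constrained DLM for the sample, and the learner errs on at least $N/8$ test points. Its risk is then at least $N/(32m)$. Averaging over $\lambda$ yields one labeling for which the same probability bound holds. This proves the following.

**Theorem 3** *Let $16\le a<r$, $\delta\in(0,1)$ and $m\ge2ra\ln(2r/\delta)$. For every learning algorithm, possibly randomized and with any form of output classifier, there is a finitely supported distribution on $\mathbb R^2\times\{0,1\}$ with the following properties. Its labels are given by a list $f$ with at most $r$ balls and at most $a$ alternations. With probability at least $1-\delta-2e^{-r/64}$, for a sample of $m$ independent examples, both of the following hold:*

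1. *$f$ is a consistent constrained DLM for the sample;*
2. *the classifier returned by the algorithm has risk at least $\dfrac{r\log a}{512\,m}$.*

This rate is optimal. Hanneke (2016) proved that, for a target in a known class of VC dimension $V$, a suitable majority vote of consistent classifiers has risk $O((V+\ln(1/\delta))/m)$ with probability at least $1-\delta$. At fixed confidence, Theorem 2 thus gives risk $O(r\log(a+2)/m)$ for every distribution labeled by a planar list with at most $r$ features and $a$ alternations. In particular, planar conjunctions can be learned with risk $O(r/m)$, which Theorem 3 rules out for general lists.

### 6.3 The Sample Compression Bound

Suppose that $B(r,m)$ is a valid risk bound in the following weak sense. For every planar distribution, with probability at least $1/2$, all consistent constrained DLMs with at most $r$ balls have risk at most $B(r,m)$.

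Apply Theorem 3, with $\delta=1/4$, to an algorithm that returns such a DLM whenever one exists. For $r\ge200$, the event in the theorem has probability greater than $1/2$, so it intersects the event on which the bound holds. Therefore

$$
B(r,m)\ge\frac{r\log a}{512\,m}\qquad\text{whenever }16\le a<r\text{ and }m\ge2ra\ln(8r).
$$

Now let $r^{1+\eta}\le m\le r^K$ with $0<\eta\le1$. For large $r$, we may take $a=\lceil r^{\eta/2}\rceil$, and then $\log a\ge\frac\eta{2K}\log m$. We obtain our last result.

**Theorem 4** *Fix $0<\eta\le1$ and $K\ge1+\eta$. For all sufficiently large $r$ and all $m$ with $r^{1+\eta}\le m\le r^K$, every risk bound $B(r,m)$ that is valid in the above sense satisfies*

$$
B(r,m)\ge\frac{\eta}{1024\,K}\cdot\frac{r\log m}{m}.
$$

In this range, the worst case of (1) over lists with at most $r$ balls can be improved by at most a constant factor depending on $\eta$ and $K$. This remains true for any other distribution of messages or method of proof, even if the inputs are known to lie in the plane.

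## 7. Conclusion and Open Problems

For lists of $r$ balls and holes in the plane, allowing $a$ alternations multiplies the VC dimension by a factor of order $\log(a+2)$. Every learner pays this factor in the worst case. For sufficiently large samples, it does so even when the target can be built from the training examples. This separates the DLM from the SCM, and shows that the compression bound for consistent constrained lists has the right order when $r^{1+\eta}\le m\le r^K$.

We have not determined the leading constant of $V(r,a)$, which lies between $1/2$ and $1$. Our example also uses exponentially many orders of scale, in the sense that its largest and smallest radii have a ratio exponential in $r$. It would be useful to know the order of the VC dimension for points on an integer grid of size polynomial in $r$, and for balls of equal radius.

Finally, Theorem 4 concerns bounds that hold for all consistent constrained lists of a given size. It leaves room for smaller bounds that use further observed properties of the list, such as its margins or the range of its radii.
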